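# Stability of Gaussian DAG models: infinitely many models, finitely many varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribbonless, summary and ancestral graphs describe, by finitely many graphs on the observed nodes, the independence models that directed acyclic graphs (DAGs) leave after marginalisation and conditioning. We ask whether the distributions themselves have such a finite description. We consider linear Gaussian DAG models with scalar variables and independent errors, and condition on the values of the selection variables. The answer is no: six observed variables carry infinitely many such models, even up to closure. On seven observed variables, DAGs with $6m$ hidden nodes give $2^m$ models, none of which lies in the closure of another. For equality constraints the answer is yes. Every DAG with $n\ge2$ observed nodes, and any number of latent and selection nodes, imposes the same polynomial equations on the observed covariance matrix as a DAG with $2^{O(n^3\log n)}$ nodes and arrows. This gives a stable class of graphs, finite over each set of observed nodes, that captures all equality constraints.

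## 1. Introduction

*Introduction and motivation.* Infinitely many DAGs with latent and selection nodes have a given set of observed nodes. The theory of stable mixed graphs replaces them by finitely many objects. MC graphs [9], ancestral graphs [11], summary graphs [14, 15] and ribbonless graphs [12] use only the observed nodes, and they record every conditional independence that survives marginalisation and conditioning. Sadeghi [12] developed a parallel theory for the last three classes and discussed what each forgets about a generating linear system.

Linear systems impose more than independence. They impose rank constraints [13], also under selection [4], further polynomial equations [5], and inequalities [7]. One may hope to capture all of these by adding types of edges, hyperedges, or a bounded number of auxiliary nodes. We determine whether this is possible for linear Gaussian systems with scalar variables and independent errors.

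For distributions it is not. Marginalisation and conditioning produce infinitely many closed models on six observed variables. On seven, a single covariance matrix can distinguish one DAG from all the others in a family of arbitrary finite size (Theorem 1).

For equations it is. The number of hidden nodes needed to reproduce all equality constraints is bounded in terms of the number of observed nodes alone (Theorem 2). Thus the failure of finiteness is due entirely to inequalities.

*Earlier work.* When latent variables have unrestricted state spaces, Evans [6] gave a finite class of hypergraphs that captures the margins of DAG models, and Carey et al. [3] extended this approach to selection. These constructions merge several latent variables into one, which changes a model with scalar Gaussian variables. In the Gaussian setting, Fox, Käufl and Drton [7] showed that a mixed graph model need not equal any hidden-variable DAG model. Dai et al. [4] characterised rank constraints under selection by vertex separators, and the sizes of separators between terminals can be preserved in small graphs [10]. That approach does not address equations other than rank constraints. We know of no earlier result on whether Gaussian DAGs with unboundedly many latent and selection nodes give finitely many models, or finitely many varieties.

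*Structure of the paper.* Section 2 defines the models, and Section 3 defines stability for them. Section 4 treats distributions and Section 5 treats equality constraints. In Section 6 we compare these with independence models, and Section 7 is a discussion. The longer proofs are in the Appendix.

## 2. Basic definitions and concepts

*DAGs with hidden nodes.* A *DAG over $O$* is a DAG $G$ whose nodes are partitioned into observed nodes $O$, latent nodes $L$ and selection nodes $S$. Nodes in $L\cup S$ are *hidden*. Throughout, $n=|O|$ and $d=n(n+1)/2$.

Each node $v$ carries a real random variable, and
$$X_v=\sum_{x\in\operatorname{pa}(v)}\lambda_{xv}X_x+\varepsilon_v. \tag{2.1}$$
The coefficients $\lambda_{xv}$ are arbitrary real numbers. The errors are independent centred Gaussian variables with variances $\omega_v>0$. For a parameter $\theta=(\lambda,\omega)$, let $\Sigma(\theta)$ be the covariance matrix of $X_O$ given $X_S$. It is positive definite and does not depend on the value of $X_S$.

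*Models and varieties.* The *model* $\mathcal N(G)$ is the closure of the set of matrices $\Sigma(\theta)$ in the positive definite cone. Taking closures only strengthens our negative result.

The *variety* $\mathcal V(G)$ is the Zariski closure of the same set among complex symmetric matrices. It is the common zero set of all polynomial equality constraints of $G$. DAGs with the same variety are *algebraically equivalent*.

The map $\theta\mapsto\Sigma(\theta)$ is rational over $\mathbb Q$. Hence $\mathcal V(G)$ is irreducible and defined over $\mathbb Q$, and its dimension is the generic rank of the Jacobian. A parameter is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For a generic parameter $\theta$ of $G$,
$$\Sigma(\theta)\in\mathcal V(G')\quad\Longrightarrow\quad\mathcal V(G)\subseteq\mathcal V(G'). \tag{2.2}$$

## 3. Marginalisation, conditioning and stability

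*Marginal and conditional models.* Let $M$ and $C$ be disjoint subsets of $O$, and put $N=O\setminus(M\cup C)$. Marginalising over $M$ and conditioning on $C$ is the map
$$\Sigma\mapsto\Sigma_{NN}-\Sigma_{NC}\Sigma_{CC}^{-1}\Sigma_{CN}.$$
Write $\alpha(\mathcal N;M,C)$ for the closure of the image of a model, and $\alpha(\mathcal V;M,C)$ for the Zariski closure of the image of a variety. Let $G[M,C]$ be $G$ with the nodes of $M$ made latent and those of $C$ made selection nodes. Then
$$\alpha(\mathcal N(G);M,C)=\mathcal N(G[M,C]),\qquad \alpha(\mathcal V(G);M,C)=\mathcal V(G[M,C]). \tag{3.1}$$

*Finite stable families.* In analogy with [12], a family of models, or of varieties, is *stable* if it is closed under $\alpha$. It is *finite* if it has finitely many members over each set $O$. A class with finitely many graphs over each $O$ induces a finite family, however its graphs are interpreted.

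By (3.1), a stable family that contains the models of all fully observed DAGs contains $\mathcal N(G)$ for every DAG $G$ with hidden nodes. The same holds for varieties.

## 4. Stability for distributions

*Ladders.* Let $w=w_1\cdots w_m$ be a word in $\{1,2\}^m$, with $m\ge1$, and put $k=2m$. The *ladder* $G_w$ has two directed paths
$$a_0\to a_1\to\cdots\to a_{k+1},\qquad b_0\to b_1\to\cdots\to b_{k+1},$$
three further nodes $z_0,z_1,z_2$, and selection nodes $s_1,\dots,s_k$. The parents of $s_t$ are $a_t$, $b_t$ and $z_{j(t)}$, where $j(t)=0$ for odd $t$ and $j(t)=w_{t/2}$ for even $t$.

The observed nodes are $a_0,b_0,a_{k+1},b_{k+1},z_0,z_1,z_2$. The other $4m$ nodes on the two paths are latent. For $w=1$ the ladder consists of the isolated node $z_2$ and the following graph.

```
a0 → a1 → a2 → a3
     ↓    ↓
z0 → s1   s2 ← z1
     ↑    ↑
b0 → b1 → b2 → b3
```

**Theorem 1.** *For every word $w$ there is a non-empty open set of parameters $\theta$ of $G_w$ such that $\Sigma(\theta)\notin\mathcal N(G_{w'})$ for every word $w'\ne w$ that is not longer than $w$.*

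The parameters at different positions of a ladder are unrelated. The idea of the proof is that a condition on the observed matrix alone forces the selection equations to repeat with prescribed coefficients. A regression coefficient then counts the repetitions.

### 4.1. Limits of concentration matrices

We use the names of nodes for their values, and write $x=(a_0,b_0)$, $y=(a_{k+1},b_{k+1})$ and $z=(z_0,z_1,z_2)$. Symmetric matrices are identified with quadratic forms. Let $\mathcal K_w$ be the closure, among all real symmetric matrices, of the set of concentration matrices $\Sigma(\theta)^{-1}$ of $G_w$.

Parameters with non-zero coefficients along both paths are dense. For these we may rescale the latent variables so that all path coefficients, except the last on each path, equal one. Marginalisation is partial minimisation of the Gaussian exponent, so the concentration matrix is
$$K(x,y,z)=q(x,z)+\min\Big\{\sum_{t=1}^{k+1}|e_t|^2+\sum_{t=1}^{k}\big(c_t^\top\xi_t+g_tz_{j(t)}\big)^2\Big\}. \tag{4.1}$$
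The minimum is over $e_1,\dots,e_{k+1}\in\mathbb R^2$ subject to
$$\xi_0=x,\qquad \xi_t=\xi_{t-1}+N_te_t,\qquad \xi_{k+1}=Dy.$$
Here $q$ is a positive diagonal form, the $N_t$ are positive diagonal $2\times2$ matrices, $D$ is diagonal and invertible, $c_t\in\mathbb R^2$ and $g_t\in\mathbb R$. All such choices occur, and we call them *ordinary*.

An *extended* parameter is defined in the same way, except that diagonal entries of $q$ and of the $N_t$ may vanish, provided that $\nu=\sum_tN_t^2$ is invertible.

**Lemma 1.** *The forms given by (4.1) with extended parameters are exactly the $K\in\mathcal K_w$ with $\det K_{xy}\ne0$. They depend continuously on the parameter, and their block $K_{yy}$ is positive definite.*

### 4.2. Anchored matrices

Call a positive semidefinite $K$ *anchored* if $\det K_{xy}\ne0$ and $K(x,x,z(x))=0$ for all $x\in\mathbb R^2$, where
$$z(x)=(x_1-x_2,\;x_1-2x_2,\;x_1-2x_2).$$
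This definition does not involve $w$. Put $\gamma_t=1$ for odd $t$ and $\gamma_t=2$ for even $t$.

**Lemma 2.** *The anchored members of $\mathcal K_w$ are exactly the forms given by extended parameters with $q=0$, $D=I$ and $c_t=-g_t(1,-\gamma_t)^\top$ for all $t$.*

For such $K$, the $y$ that minimises $K(x,y,z)$ is a linear function of $(x,z)$. Let $\beta(K)\in\mathbb R^2$ consist of the coefficients of $a_0$ and $z_1$ in its first coordinate. Define
$$\beta_w=\Big(2^m,\ \sum_{i:\,w_i=1}2^{m-i}\Big).$$
The point $\beta_w$ determines $w$.

**Lemma 3.** *There is a polytope $\Pi_w\subset\mathbb R^2$ that contains $\beta(K)$ for every anchored $K\in\mathcal K_w$. Its points have first coordinate at most $2^m$, with equality only at $\beta_w$. Moreover, $\beta_w$ is a limit of points $\beta(K)$ with $K\in\mathcal K_w$ anchored.*

*Proof of Theorem 1.* By Lemma 3, $\beta_w$ lies in none of the finitely many polytopes $\Pi_{w'}$ in question. Choose an anchored $K\in\mathcal K_w$ with $\beta(K)$ outside all of them. Then $K$ is outside each of the closed sets $\mathcal K_{w'}$. Since $K$ is a limit of matrices $\Sigma(\theta)^{-1}$, the same holds for $\Sigma(\theta)^{-1}$ on a non-empty open set of parameters. ∎

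**Corollary 1.** *There are infinitely many models $\mathcal N(G)$ over six observed nodes. Over seven observed nodes there are $2^m$ DAGs with $6m$ hidden nodes whose models are pairwise incomparable under inclusion.*

*Proof.* For the second statement, take all words of length $m$. For the first, take the words $11\cdots1$. In their ladders $z_2$ is isolated, so the models remain distinct when it is deleted. ∎

**Corollary 2.** *No finite stable family of models contains all Gaussian DAG models.*

## 5. Stability for equality constraints

Call a DAG over $O$ *minimal* if it has the fewest arrows among the DAGs algebraically equivalent to it and, subject to this, the fewest nodes.

**Theorem 2.** *There is an explicit function $b(n)=2^{O(n^3\log n)}$ such that every minimal DAG with $n\ge2$ observed nodes has at most $b(n)$ arrows and $2b(n)$ hidden nodes. In particular, there are finitely many varieties $\mathcal V(G)$ over each set $O$.*

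### 5.1. The structure of minimal DAGs

*Degrees and screened sets.* Let $R$ be a set of latent nodes. A set $J$ of nodes, disjoint from $R$, *screens* $R$ if every child of a node of $R$ is in $R\cup J$.

**Lemma 4.** *In a minimal DAG the following hold.*

*(a) No hidden node is isolated, selection nodes have no children, and latent nodes have at least two children.*

*(b) Every node has at most $5d$ parents and at most $5d$ children.*

*(c) If $J$ screens $R$, then at most $(4|J|+1)d$ arrows enter $R$ from outside.*

**Lemma 5.** *Put $p=(8n+1)d+4n^2+2n$. In a minimal DAG, a set of latent nodes screened by at most $2n$ nodes has fewer than $(2p^2+3)^{p+1}$ members.*

*The bordered matrix.* With many selection nodes, small screens need not exist. For this case we use a matrix that treats variables and equations alike.

Replace $X_v$ on the left of (2.1) by $\kappa_vX_v$, with a further parameter $\kappa_v\ne0$. This changes neither the model nor the variety. Introduce a *variable index* $x$ for each $x\in O\cup L$, and an *equation index* $\bar v$ for every node $v$. Let $A$ have rows indexed by equations and columns by variables, with $A_{\bar vv}=\kappa_v$, $A_{\bar vx}=-\lambda_{xv}$ for $x\in\operatorname{pa}(v)$, and zeros elsewhere. Put
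$$Q=\begin{pmatrix}0&A^\top\\A&-\Omega\end{pmatrix},\qquad\Omega=\operatorname{diag}(\omega_v),\qquad Z=Q^{-1}. \tag{5.1}$$
The matrix $A$ has full column rank, so $Q$ is invertible. The variable block of $Z$ is $(A^\top\Omega^{-1}A)^{-1}$, and hence $\Sigma=Z_{OO}$.

Fix a generic parameter $\theta=(\kappa,\lambda,\omega)$, and let $\mathbb F\subset\mathbb R$ be the field generated by its coordinates. For each index $i$, put $u_i=Z_{Oi}\in\mathbb F^n$. For a subspace $U$, let $\operatorname{Sym}^2U$ be the span of the matrices $uu^\top$ with $u\in U$.

A set $W$ of equation indices is *full* if the matrices $u_fu_f^\top$, $f\in W$, span $\operatorname{Sym}^2U$, where $U=\operatorname{span}\{u_f:f\in W\}$. The next lemma is the main step.

**Lemma 6.** *Suppose that each row of $Q$ has at most $\Delta$ non-zero entries, and put $\delta=2\Delta+1$. Every set $W_0$ of equation indices has a full subset of size at least $|W_0|/(2\delta^n)^n$.*

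**Lemma 7.** *Let $G$ be minimal, let $W$ be full, and let $U=\operatorname{span}\{u_f:f\in W\}$. At most $3d$ arrows $x\to v$ satisfy both $u_x\in U$ and $u_{\bar v}\in U$.*

To prove Lemma 7 we delete all such arrows and compensate with a few hidden nodes. We use the three configurations by which [12, Proposition 2] generates arcs, lines and arrows on directed cycles.

### 5.2. A generating function and its two properties

For each $O$, fix an ordering of the DAGs over $O$ without isolated hidden nodes, taken up to the names of hidden nodes. Order them first by number of arrows and then by number of nodes. Let $\mathcal T$ consist of the first DAG in each algebraic equivalence class.

**Algorithm 1.** $\alpha_{\mathcal T}(G;M,C)$:

1. Form $G[M,C]$.
2. Return the first DAG over $O\setminus(M\cup C)$ that has the same variety.

Varieties can be compared by elimination, so this is effective. We make no claim of efficiency.

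**Corollary 3.** *The class $\mathcal T$ has finitely many members over each $O$, and they can be listed. For disjoint $M,C,M_1,C_1\subseteq O$,*
$$\mathcal V(\alpha_{\mathcal T}(G;M,C))=\alpha(\mathcal V(G);M,C),$$
$$\alpha_{\mathcal T}(\alpha_{\mathcal T}(G;M,C);M_1,C_1)=\alpha_{\mathcal T}(G;M\cup M_1,C\cup C_1).$$

*Proof.* Members of $\mathcal T$ are minimal, so Theorem 2 gives the first statement. The first identity follows from (3.1). By (3.1) again, the two sides of the second identity are members of $\mathcal T$ with the same variety. ∎

In particular, it is decidable whether given polynomials with rational coefficients define the variety of some DAG with latent and selection nodes.

## 6. The relationship between the three notions of stability

The model of a DAG determines its variety. The variety determines its independence model, since Gaussian independences are vanishing minors. Information is lost at both steps.

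*From models to varieties.* By Corollary 1 and Theorem 2, there is a constant $c>0$ with the following property. For every $m$, at least $c2^m$ ladders with $6m$ hidden nodes have the same variety and pairwise incomparable models.

The stable mixed graphs do not separate ladders either. All ladders whose words contain both letters generate one complete ribbonless graph. It has lines between the five observed sources, arrows from these to the two observed sinks, and an arc between the sinks.

*From varieties to mixed graphs.* There are at most $2^{hn^2}$ graphs on $n$ nodes with $h$ types of edges and no repeated edges. So the next result shows that no fixed number of edge types can replace the hidden nodes of $\mathcal T$. Evans [6] showed the insufficiency of ordinary mixed graphs for unrestricted latent variables.

**Proposition 1.** *There are $2^{\Omega(n^2\log n)}$ varieties $\mathcal V(G)$ over $n$ observed nodes.*

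## 7. Discussion

A method that uses only polynomial equality constraints searches a finite space, even when nothing is assumed about the number of latent and selection variables. For each $n$, one finite list of polynomials contains defining equations for every candidate.

A method that compares sets of distributions, such as maximum likelihood, has no such exact reduction. Any bound on the number of hidden nodes omits some models over six variables. Any encoding of the models over seven variables needs, in the worst case, a number of bits at least proportional to the number of hidden nodes.

Our separating covariance matrices are obtained near degenerate limits, and we do not estimate the sample size needed to detect the differences. We also leave open whether fewer than six observed variables suffice in Corollary 1, and whether $b(n)$ can be polynomial.

## Appendix: Proofs

**Proof of Lemma 1.** Take an extended parameter. The constraint in (4.1) is $\sum_tN_te_t=Dy-x$. Its solution of least norm is $\bar e_t=N_t\nu^{-1}(Dy-x)$, and the corresponding path is
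$$\bar\xi_t=(I-\tau_t)x+\tau_tDy,\qquad\tau_t=\nu^{-1}\sum_{s\le t}N_s^2.$$
Every solution is $\bar e+e'$, where $e'$ lies in the Euclidean space $\{e':\sum_tN_te'_t=0\}$ and is orthogonal to $\bar e$. On this space define $(Fe')_t=c_t^\top\sum_{s\le t}N_se'_s$ for $1\le t\le k$. Put $\ell_t=c_t^\top\bar\xi_t+g_tz_{j(t)}$. Minimising $|e'|^2+|\ell+Fe'|^2$ gives
$$K=q+(Dy-x)^\top\nu^{-1}(Dy-x)+\ell^\top(I+FF^\top)^{-1}\ell. \tag{A.1}$$
This shows continuity, and that $K_{yy}$ is positive definite. Extended parameters are limits of ordinary ones, so $K\in\mathcal K_w$.

Put $\eta=\det(I+FF^\top)\ge1$. We claim that
$$|\det K_{xy}|=\frac{|\det D|}{\eta\,\det\nu}. \tag{A.2}$$
By continuity it suffices to consider ordinary parameters. Set $z=0$. As a form in $(\xi_0,\dots,\xi_{k+1})$, the expression in (4.1) is block tridiagonal, with off-diagonal blocks $-N_t^{-2}$. Let $H$ be its principal submatrix on $\xi_1,\dots,\xi_k$. The submatrix with rows $\xi_0,\dots,\xi_k$ and columns $\xi_1,\dots,\xi_{k+1}$ is block triangular. Schur's determinant formula therefore gives
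$$|\det K_{xy}|=|\det D|\,\frac{\prod_t\det N_t^{-2}}{\det H}.$$
Let $H_0$ be the value of $H$ when all $c_t$ vanish. In that case $K_{xy}=-\nu^{-1}D$, so $\prod_t\det N_t^{-2}/\det H_0=1/\det\nu$. In orthonormal coordinates for $e'$, the forms $H_0$ and $H$ are $I$ and $I+F^\top F$. Hence $\det H/\det H_0=\eta$, which proves (A.2). In particular, $\det K_{xy}\ne0$.

Conversely, take a sequence of ordinary parameters whose forms converge to a limit with $\det K_{xy}\ne0$. All three terms of (A.1) are non-negative. So $q$ is bounded, and the four numbers $1/\nu_{ii}$ and $D_{ii}^2/\nu_{ii}$, $i=1,2$, are bounded above. By (A.2) their product is $\eta^2(\det K_{xy})^2$. It follows that $\eta$ is bounded and that each of the four numbers is bounded away from zero. Thus $\nu$, $\nu^{-1}$, $D$, $D^{-1}$ and all the $N_t$ are bounded.

The eigenvalues of $I+FF^\top$ lie in $[1,\eta]$, so the last term of (A.1) is at least $|\ell|^2/\eta$. Hence the linear forms $\ell_t$ have bounded coefficients. At $y=D^{-1}x$ we have $\ell_t=c_t^\top x+g_tz_{j(t)}$, so $c_t$ and $g_t$ are bounded too. A subsequence therefore converges to an extended parameter, which gives the limit form. ∎

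**Proof of Lemma 2.** Use Lemma 1. The form vanishes at all points $(x,x,z(x))$ if and only if each term of (A.1) does. For the first term this means $q=0$, because $q$ is diagonal and no coordinate of $(x,z(x))$ vanishes identically. For the second it means $D=I$. Then $\bar\xi_t=x$, and the third term vanishes if and only if $c_t^\top x+g_t(x_1-\gamma_tx_2)=0$ for all $x$ and $t$. ∎

**Proof of Lemma 3.** Regard $a_0$, $b_0$ and $z$ as given. Consider the following system in the unknowns $a_1,b_1,\dots,a_{k+1},b_{k+1}$:
$$a_t=a_{t-1},\quad b_t=b_{t-1}\quad(1\le t\le k+1),\qquad a_t=\gamma_tb_t+z_{j(t)}\quad(1\le t\le k). \tag{A.3}$$
Take a parameter as in Lemma 2 with all $N_t$ invertible and all $g_t\ne0$. The minimising $y$ is then part of the weighted least squares solution of (A.3). All positive weights arise in this way.

Call a non-singular square subsystem of (A.3) a *basis*. By Cramer's rule and the Cauchy–Binet formula, the weighted least squares solution is a convex combination of the solutions of the bases. The coefficient of a basis is proportional to its squared determinant times the product of its weights. This is a classical identity; see [1].

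For a basis $B$, let $\beta_B$ be the pair of coefficients of $a_0$ and $z_1$ in its solution for $a_{k+1}$. Let $\Pi_w$ be the convex hull of the $\beta_B$. Then $\beta(K)\in\Pi_w$ for the parameters just considered, and by continuity for all anchored $K\in\mathcal K_w$. Letting the weights in $B$ tend to infinity shows that each $\beta_B$ is a limit of such points $\beta(K)$.

View the equations of $B$ as edges between the nodes $a_t,b_t$, and call the edges $a_tb_t$ *rungs*. Suppose that these edges do not connect $a_{k+1}$ to $a_0$. When $b_0=0$ and $z=0$, uniqueness forces the solution to vanish on the component of $a_{k+1}$. So the first coordinate of $\beta_B$ is zero.

Otherwise take a path from $a_0$ to $a_{k+1}$. It crosses between positions $t-1$ and $t$ an odd number of times, and only two edges are available. So it crosses exactly once. It therefore uses rungs $t_1<\dots<t_{2r}$ in this order, alternately from $a$ to $b$ and from $b$ to $a$. Its equations show that the coefficient of $a_0$ is
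$$\prod_{i=1}^r\frac{\gamma_{t_{2i}}}{\gamma_{t_{2i-1}}}\le2^r\le2^m.$$
Equality requires every rung. In that case $a_{2i}=2(a_{2i-2}-z_0)+z_{w_i}$ for $1\le i\le m$, so $\beta_B=\beta_w$. Finally, the path through all rungs, together with $b_{k+1}=b_k$, is a basis. ∎

**Proof of Lemma 4.** In this proof and the next we take $\kappa=1$.

(a) Isolated hidden nodes, arrows leaving selection nodes and childless latent nodes do not affect $\Sigma$. A latent node with one child can be removed after joining its parents to that child. This preserves the model and lowers the number of arrows.

For (b) and (c) we first prove a claim. Suppose that the entries of $\Sigma$ are ratios of polynomials of degree at most $h$ in the coefficients of a set $E$ of arrows, with a common denominator, over the field of the other parameters. Then $|E|\le(2h+1)d$.

To see this, take a non-zero Jacobian minor of order $r=\dim\mathcal V(G)\le d$. Multiplied by the $2r$th power of the denominator, it is a polynomial of degree at most $2hd$ in these coefficients. Choose one of its monomials. If $|E|>(2h+1)d$, some $e\in E$ occurs neither in this monomial nor among the $r$ variables of differentiation. The minor then remains non-zero at $\lambda_e=0$. So $\mathcal V(G-e)\subseteq\mathcal V(G)$ are irreducible varieties of equal dimension. They coincide, contrary to minimality.

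(b) The coefficients of the arrows into a node lie in one row of $Q$ and the corresponding column. So do those of the arrows out of a node. By Cramer's rule, the claim applies with $h=2$.

(c) For $v\in R$ and $c\in J$, let $h_{vc}$ be the sum of the products of coefficients along the directed paths from $v$ to $c$ whose other nodes are all in $R$. Write $h_v=(h_{vc})_{c\in J}$. Eliminating $X_R$ replaces its contribution to the equation of $c$ by
$$\sum_{x\to v,\ x\notin R,\ v\in R}\lambda_{xv}h_{vc}X_x+\sum_{v\in R}h_{vc}\varepsilon_v. \tag{A.4}$$
The error covariance on $J$ increases by $\sum_{v\in R}\omega_vh_vh_v^\top$.

Let $Q'$ be the matrix (5.1) of the reduced system, with this error covariance. It is the Schur complement of the indices of $R$ in $Q$, and $\det Q'=\pm\det Q$. The coefficients of the entering arrows occur in $Q'$ linearly, and only in the rows and columns $\bar c$, $c\in J$. The claim applies with degree $2|J|$. ∎

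**Proof of Lemma 5.** Let $J$ screen $R$, with $|J|\le2n$, and fix a generic $\theta$. List $R$ as $v_1,\dots,v_m$, with parents before children.

*Step 1: reduction to a matrix of path sums.* Let $I\subseteq R$ consist of the heads of the arrows entering $R$, together with at most $4n^2$ nodes whose matrices $h_vh_v^\top$ span all those with $v\in R$. At $\theta$ we have
$$\sum_{v\in R}\omega_vh_vh_v^\top=\sum_{v\in I}\omega'_vh_vh_v^\top$$
for some real $\omega'_v$. Formally replace the variances on $R$ by $\omega'$ on $I$ and by zero elsewhere. Now vary only the coefficients of arrows whose tails are in $R$.

By (A.4), $\Sigma$ is a rational function of $T=(h_{vc})_{v\in I,c\in J}$. It is regular at $T(\theta)$, where its value is $\Sigma(\theta)$. The equations of a variety hold for all complex parameters with $\det Q\ne0$. So it suffices to find an arrow $e$ such that $T(\theta)$ is in the Zariski closure of the matrices $T$ with $\lambda_e=0$. Then $\Sigma(\theta)\in\mathcal V(G-e)$, which contradicts minimality by (2.2).

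*Step 2: a product of small matrices.* Let $P_t$ consist of $J$ and of those $v_s$, $s>t$, that are in $I$ or have a parent among $v_1,\dots,v_t$. Since $J$ screens $\{v_{t+1},\dots,v_m\}$, Lemma 4(c) gives $|P_t|\le p$.

Define a $P_{t-1}\times P_t$ matrix $\Gamma_t$ as follows. The row of a node other than $v_t$ is the unit vector at that node. The row of $v_t$, if present, contains the coefficients of the arrows leaving $v_t$. Then $T$ consists of the rows $I$ of $\Gamma_1\cdots\Gamma_m$.

Suppose that $m\ge(2p^2+3)^{p+1}$. Take an interval of that many factors and divide it into $2p^2+3$ equal blocks. If the product over some block has larger rank than the product over the interval, pass to that block and repeat. This can happen at most $p$ times. We obtain consecutive block products
$$Y_1,X_1,Y_2,X_2,\dots,X_{p^2+1},Y_{p^2+2},$$
each of the same rank $r$ as their total product. If $r=0$, then $T$ vanishes identically and we are done.

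*Step 3: a redundant arrow.* Choose a monomial of a non-zero minor of order $r$ of the total product. By Cauchy–Binet it involves at most one arrow leaving each node. By Lemma 4(a), some arrow $e_i$ leaving a node of the block $X_i$ does not occur in it.

Hold each $Y_i$ at its value at $\theta$, and write $Y_i=E_iF_i$ with inner dimension $r$. Let $\mathcal Y_i$ be the Zariski closure of the set of $r\times r$ matrices
$$(F_1X_1E_2)\cdots(F_iX_iE_{i+1}),$$
as the coefficients in $X_1,\dots,X_i$ vary. Let $\mathcal Y_0$ consist of the identity. These varieties are irreducible.

Let $g_i$ be the value of $F_iX_iE_{i+1}$ at $\theta$ with $\lambda_{e_i}$ set to zero. The total product still has rank $r$, so $g_i$ is invertible. Also $\mathcal Y_{i-1}g_i\subseteq\mathcal Y_i$. The dimensions cannot increase $p^2+1$ times, so $\mathcal Y_{i-1}g_i=\mathcal Y_i$ for some $i$. (This is the usual dimension argument for products in algebraic groups [2, §2.2].)

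With all other factors fixed, $T$ is a linear function of the displayed product. Hence $e=e_i$ has the property required in Step 1. ∎

For the remaining proofs, partial derivatives with respect to the coordinates of $\theta$ are regarded as derivations of $\mathbb F$. Write $y\circ u=yu^\top+uy^\top$. Let $g$ be an equation index, and let $A_{gx}$ be a non-zero entry of $A$. Differentiating $Z=Q^{-1}$ gives
$$\frac{\partial u_f}{\partial\omega_g}=Z_{gf}u_g,\qquad\frac{\partial u_f}{\partial A_{gx}}=-Z_{gf}u_x-Z_{xf}u_g,\qquad\frac{\partial\Sigma}{\partial\omega_g}=u_gu_g^\top. \tag{A.5}$$
For a subspace $E\subseteq\mathbb F^r$ and a derivation $\partial$, the product rule shows that
$$y\mapsto\partial y+E\quad\text{is an $\mathbb F$-linear map }E\to\mathbb F^r/E. \tag{A.6}$$

**Proof of Lemma 6.** *Step 1: choosing the subset.* Start with $W=W_0$ and $X=\mathbb C^n$. Suppose that a polynomial of degree at most $\delta$ vanishes at $u_f$ for at least half of the $f\in W$, but not on all of $X$. Intersect $X$ with its zero set. Replace $X$ by an irreducible component that contains $u_f$ for as many $f\in W$ as possible, and keep only these $f$.

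Each step lowers $\dim X$, so there are at most $n$ steps. By Bézout's theorem [8, Theorem I.7.7], the degrees of the components sum to at most $\delta\deg X$. So each step keeps at least a fraction $1/(2\delta^n)$ of $W$. We end with a set $W$ of the required size and an irreducible $X$ that contains its points, such that:

$(*)$ A polynomial of degree at most $\delta$ that vanishes at $u_f$ for at least half of the $f\in W$ vanishes on $X$.

Sets with at most one member are full, so assume $|W|\ge2$. Put
$$U=\operatorname{span}\{u_f:f\in W\},\qquad\mathcal S=\operatorname{span}\{u_fu_f^\top:f\in W\},$$
$$U_0=\{y\in\mathbb F^n:\ y\circ u\in\mathcal S\text{ for all }u\in U\}.$$
It suffices to prove $U\subseteq U_0$.

Call an index $i$ *active* if $u_i\notin U_0$. For active $i$, choose a linear functional $Y_i$ on symmetric matrices that vanishes on $\mathcal S$ and for which the linear form $\ell_i(u)=Y_i(u_i\circ u)$ is not zero on $U$. Then $\ell_i$ is not identically zero on $X$.

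*Step 2: rational formulas for $Z$.* Suppose that $Q_{ij}\ne0$ for some active $i$. We find polynomials $p_j$ and $q_j$ of degrees at most three and two, with $q_j$ not identically zero on $X$, such that
$$q_j(u_f)Z_{jf}=p_j(u_f)\qquad\text{for all }f\in W. \tag{A.7}$$
Apply (A.6) to $\mathcal S$. For each derivation $\partial$ and active $i$, it shows that $Y_i(\partial u_f\circ u_f)$ is given by one quadratic form in $u_f$ for all $f\in W$. We combine this with (A.5) in three cases.

1. Let $j=g$ be an active equation index. Using $Y_g$ and $\partial/\partial\omega_g$, we see that $Z_{gf}\ell_g(u_f)$ is quadratic in $u_f$.
2. Let $j=x$ be a variable index, with $A_{gx}\ne0$ for an active $g$. Using $Y_g$ and $\partial/\partial A_{gx}$, we see that $Z_{xf}\ell_g(u_f)+Z_{gf}Y_g(u_x\circ u_f)$ is quadratic. By case 1, $Z_{xf}\ell_g(u_f)^2$ is cubic.
3. Let $j=g$ be an inactive equation index, with $A_{gx}\ne0$ for an active $x$. Using $Y_x$ and $\partial/\partial A_{gx}$, we see that $Z_{gf}\ell_x(u_f)+Z_{xf}Y_x(u_g\circ u_f)$ is quadratic. The second term is zero because $u_g\in U_0$.

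These cases prove (A.7). For every $j\in O$ we choose instead $q_j=1$ and $p_j(u)$ equal to the $j$th coordinate of $u$, which also satisfies (A.7). Let $\varphi_j=p_j/q_j$ in the function field of $X$. Set $\varphi_j=0$ at all remaining indices.

*Step 3: using the invertibility of $Q$.* Let $i$ be active. For $f\ne i$ we have $\sum_jQ_{ij}Z_{jf}=0$. By (A.7), the polynomial
$$\sum_jQ_{ij}\,p_j\prod_{j'\ne j}q_{j'},$$
where $j$ and $j'$ run over the non-zero entries of row $i$, vanishes at $u_f$ for all but at most one $f\in W$. Its degree is at most $2\Delta+1$. By $(*)$ it vanishes on $X$, so $(Q\varphi)_i=0$.

Since $\varphi=ZQ\varphi$,
$$\varphi_O=\sum_iu_i(Q\varphi)_i=\sum_{i\text{ inactive}}u_i(Q\varphi)_i.$$
The left side is the vector of coordinate functions on $X$, and every $u_i$ on the right is in $U_0$. So each linear form that vanishes on $U_0$ vanishes on $X$, and hence on $U$. Therefore $U\subseteq U_0$. ∎

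**Proof of Lemma 7.** Extend scalars to $\mathbb R$, and put $\mathcal A=\Sigma(\theta)+\operatorname{Sym}^2U$. Let $R$ be the set of all indices $i$ with $u_i\in U$, and let $u_R$ be the matrix with these columns.

Suppose that $E$ is symmetric and supported on $R\times R$, and that $Q+E$ is invertible. The matrix inversion formula shows that replacing $Q$ by $Q+E$ replaces $\Sigma$ and $u_R$ by
$$\Sigma-u_RE(I+Z_{RR}E)^{-1}u_R^\top\qquad\text{and}\qquad u_R(I+EZ_{RR})^{-1}. \tag{A.8}$$
So the new $\Sigma$ lies in $\mathcal A$, and the new $u_R$ still spans $U$.

Varying the $\omega_f$, $f\in W$, is such a change. By (A.5) and fullness, its differential maps onto $\operatorname{Sym}^2U$. Hence $\mathcal V(G)$ contains an open subset of $\mathcal A$, and therefore all of $\mathcal A$.

Delete every arrow $x\to v$ with $x,\bar v\in R$, and mark the resulting quantities by $^\circ$. This is again a change of the above kind. Choose $T\subseteq R$ such that the columns of $u_T^\circ$ are a basis of $U$. Then $|T|\le n$.

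For each pair of distinct indices in $T$, attach new latent nodes $l$ and selection nodes $s$ according to the table. Give the two outer arrows coefficients $a$ and $b$, and set all other new parameters to one. The last column is the matrix added to $Q^\circ$, on that pair of indices, when the new indices are eliminated by a Schur complement.

| Pair | Configuration | Matrix added |
|---|---|---|
| $\bar v,\bar v'$ | $v\leftarrow l\to v'$ | $-\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}$ |
| $x,x'$ | $x\to s\leftarrow x'$ | $\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}$ |
| $x,\bar v$ | $x\to s\leftarrow l\to v$ | $\frac12\begin{pmatrix}a^2&ab\\ab&-b^2\end{pmatrix}$ |

Also give $v$ a new latent parent for each $\bar v\in T$, and give $x$ a new selection child for each $x\in T$. These add an arbitrary non-positive or non-negative number, respectively, to one diagonal entry. The result $G'$ is a DAG, because all new nodes are sources or sinks. At most $3d$ arrows have been added.

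For any values of the new parameters, their total effect on $Q^\circ$ is a symmetric matrix $E$ supported on $T\times T$. So the covariance matrix of $G'$ lies in $\mathcal A\subseteq\mathcal V(G)$. Taking the new parameters algebraically independent over $\mathbb F$ gives $\mathcal V(G')\subseteq\mathcal V(G)$, by (2.2).

Conversely, the table shows that the off-diagonal entries of $E$ are arbitrary, and that each diagonal entry can then be varied over a half-line. Thus the matrices $E$ are Zariski dense among symmetric matrices on $T$. The map $E\mapsto E(I+Z^\circ_{TT}E)^{-1}$ is birational. By (A.8), applied to $Q^\circ$ and $T$, we get $\mathcal A\subseteq\mathcal V(G')$. Since $\Sigma(\theta)\in\mathcal A$, (2.2) gives $\mathcal V(G)\subseteq\mathcal V(G')$.

So $G'$ is algebraically equivalent to $G$. By minimality, at most $3d$ arrows were deleted. ∎

**Proof of Theorem 2.** Let $G$ be minimal, and let $W_0$ consist of the equation indices of the nodes that have a parent. By Lemma 4(b), Lemma 6 applies with $\Delta=5d+2$ and $\delta=10d+5$. Let $W$ be the full subset that it provides, with span $U$.

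For each $g=\bar v\in W$ choose a parent $x(g)$ of $v$. Let $W'$ consist of the $g\in W$ with $u_{x(g)}\notin U$. Lemma 7 gives $|W'|\ge|W|-3d$.

For $g\in W'$ and $f\in W$, (A.5) gives
$$\frac{\partial u_f}{\partial A_{g,x(g)}}\equiv-Z_{gf}\,u_{x(g)}\pmod U.$$
By (A.6), $Z_{gf}$ is therefore a linear function of $u_f$. Hence $\operatorname{rank}Z_{W'W'}\le n$.

Let $\tilde A$ be the square coefficient matrix of the whole system, from which $A$ is obtained by deleting the columns $S$. Let $B$ consist of the rows $S$ of $\tilde A^{-1}$. Then $BA=0$, and the rows of $B$ are a basis of $\ker A^\top$.

Let $H$ be the block of $Z$ on the equation indices. From $QZ=I$ we obtain $A^\top H=0$ and $-B\Omega H=B$. Thus
$$H=-B^\top(B\Omega B^\top)^{-1}B.$$
The middle factor is positive definite, so the columns $W'$ of $B$ have rank at most $n$. This also holds, trivially, if $S$ is empty.

Identify $W'$ with a set of nodes. Suppose there were $n+1$ node-disjoint directed paths from $W'$ to $S$, allowing paths of length zero. Put $\kappa=1$, and put $\lambda=1$ on these paths and zero elsewhere. This makes a minor of order $n+1$ in those columns non-zero, so that minor is also non-zero at the generic parameter. This is impossible. By Menger's theorem, a set $J_0$ of at most $n$ nodes meets every directed path from $W'$ to $S$.

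Put $J=J_0\cup O$. Let $R$ consist of the nodes outside $J$ all of whose directed paths to $S$ meet $J$. These nodes are latent, $J$ screens $R$, and $W'\subseteq R\cup J$. Lemma 5 gives
$$|W'|\le2n+(2p^2+3)^{p+1}.$$
Each node has at most $5d$ parents, so the number of arrows is at most
$$b(n)=5d\,\big(2(10d+5)^n\big)^n\,\big(3d+2n+(2p^2+3)^{p+1}\big).$$
Since $p=O(n^3)$, this is $2^{O(n^3\log n)}$. No hidden node is isolated, so there are at most $2b(n)$ hidden nodes. Finally, for $n\le1$ there is only one variety. ∎

**Proof of Proposition 1.** Consider families of $h=\lfloor n^2/200\rfloor$ four-element subsets of $O$, any two of which share at most one node. Each chosen set excludes at most $3n^2$ sets. For large $n$ there are therefore at least $n^4/50$ choices at each step, and at least $(n^4/50)^h/h!\ge(4n^2)^h$ families.

For such a family, take the DAG with one latent parent for each set $B$ in the family, and no other arrows. For $i\ne j$, we have $\sigma_{ij}=\omega_B\lambda_{Bi}\lambda_{Bj}$ if some $B$ contains both nodes, and $\sigma_{ij}=0$ otherwise. Comparing monomials shows that $\{i,j,k,l\}$ belongs to the family if and only if $\sigma_{ij}\sigma_{kl}$ and $\sigma_{ik}\sigma_{jl}$ are equal and non-zero as functions on the variety. So the variety determines the family. ∎
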